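# Narrowing Probabilities of Causation: the Limits of Response-Type Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-form bounds of Shu, Wang and Li on multi-valued probabilities of causation (PoCs) are sharp, so only further assumptions can narrow them on the same data. We determine how far restrictions on response types, such as monotonicity, can go when treatment selection is unrestricted and width is measured in the worst case over data and queries. With $n$ treatments and $n$ outcomes there are $n^n$ types. For any fixed $0<w<1$, the largest restriction that guarantees width at most $w$ for the probability of necessity and sufficiency keeps $2^{(\log n)^{3+o(1)}}$ of them. We prove the limit and give a construction with the same exponent. The same answer holds for the other three PoC families when $1/2<w<1$. For the probability of necessity with at least three treatments, the worst-case width lies between $1/g$ and $1/(g-1)$, where $g$ is the girth of the restriction. Consequently, for $n\ge4$, width below $1/2$ allows at most $n^2$ types, width below $1/3$ allows exactly $2n$, and identification allows exactly $n+1$.

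## 1 Introduction

Medical, legal and educational decisions often depend on how one individual would respond to several alternatives. Probabilities of causation express such questions, but data usually confine them only to an interval. When that interval is too wide, a common remedy is to rule out some patterns of response.

This works well for binary variables. Pearl [1999] defined the basic PoCs, and Tian and Pearl [2000] bounded them sharply from experimental and observational data. Monotonicity removes one of the four response types and identifies all of these PoCs, however treatment is selected.

For multi-valued variables, Li and Pearl [2024] gave recursive bounds. Shu, Wang and Li [2025] replaced them by closed forms for four families of PoCs, and Shu and Li [2026] proved the closed forms sharp in every dimension. The 2025 paper also asks for structural conditions that would sharpen its bounds, as monotonicity does in the binary case.

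Several conditions have been studied. Manski [1997] introduced monotone treatment response. Zhang et al. [2024] used a monotonic incremental treatment effect (MITE) for binary treatments. Hashimoto, Kawakami and Tian [2026] extended MITE to many treatments, counted the linear constraints needed for identification, and gave linear programs for bounds under such conditions. Their identification of PoCs involving the factual treatment also assumes exogeneity. Closest to our work, Koch and Imai [2026] characterize the support restrictions that identify the joint law of the potential outcomes, and they bound the size of such supports.

These results concern particular assumptions or exact identification. They leave open whether some mild restriction could give useful intervals without identifying anything. We show that no restriction is mild enough to do this uniformly. Even a guaranteed width of $0.99$ requires discarding all but quasi-polynomially many types.

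### 1.1 Key Contributions

Throughout, treatment selection is unrestricted and widths are worst-case.

- We prove that a restriction guaranteeing any fixed width below one, for any of the four families, keeps at most $2^{O(\log^3 n)}$ of the $n^n$ types.
- We construct restrictions showing that the exponent 3 is optimal. This holds at every fixed width in $(0,1)$ for the probability of necessity and sufficiency, and in $(1/2,1)$ for the other families.
- For at least three treatments, we show that the girth of a restriction governs the width of the probability of necessity, and determines it exactly when the girth is odd.

## 2 Preliminaries

Let $X$ take values $x_1,\dots,x_n$ and $Y$ take values $y_1,\dots,y_m$, with $n,m\ge2$. We write ${y_i}_{x_j}$ for the event $Y_{x_j}=y_i$. The *response type* $R\in[m]^n$ has $R_j=i$ exactly on this event. Logarithms are to base 2.

A *model* is a joint law of $(R,X)$, with $Y=Y_X$. Every such law arises from a structural causal model. Its *data* are all the probabilities $P({y_i}_{x_j})$ and $P(x_j,y_i)$.

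A *conjunction* is an event $B=\{{y_{i_1}}_{x_{j_1}},\dots,{y_{i_k}}_{x_{j_k}}\}$ with $k\ge1$ and distinct $j_1,\dots,j_k$.

**Definition 1** (Probabilities of causation [Li and Pearl, 2024]). The probabilities of necessity and sufficiency, substitute, replacement and necessity are the families

$$\mathrm{PNS}=P(B),\quad \mathrm{PSub}=P(B,x_p),\quad \mathrm{PRep}=P(B,y_q),\quad \mathrm{PN}=P(B,x_p,y_q),$$

where $B$ is a conjunction and $p\notin\{j_1,\dots,j_k\}$.

Shu, Wang and Li [2025] bound each family in closed form. For example, when $B=\{{y_1}_{x_1},\dots,{y_k}_{x_k}\}$,

$$
\begin{aligned}
\mathrm{PN}&\ge\max\Big\{0,\ \sum_{j\le k}\big[P({y_j}_{x_j})+P(x_j)-P(x_j,y_j)\big]+P(x_p,y_q)-k\Big\},\\
\mathrm{PN}&\le\min\Big\{P(x_p,y_q),\ \min_{j\le k}\big[P({y_j}_{x_j})-P(x_j,y_j)\big]\Big\}.
\end{aligned}\tag{1}
$$

**Definition 2** (Restriction and worst-case width). A *restriction* is a nonempty set $S\subseteq[m]^n$. A model *obeys* $S$ if $P(R\in S)=1$. For one of the four families $\mathcal F$, let

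$$W_{\mathcal F}(S)=\max|P(A)-P'(A)|.$$

The maximum is over the events $A$ of that family and all pairs of models $P,P'$ that obey $S$ and have the same data.

Thus $W_{\mathcal F}(S)$ is the width of the widest sharp interval under $S$. No valid bounding method can guarantee less.

## 3 Main Results

We first treat all four families, and then give finer results for PN. Proofs are in the supplemental material.

### 3.1 A limit on the number of response types

**Theorem 3** (Limit on restrictions). *For every $0<w<1$ there is a constant $C_w$ with the following property. If $S\subseteq[m]^n$ and $W_{\mathcal F}(S)\le w$ for at least one of the four families $\mathcal F$, then*

$$\log|S|\le C_w\log^3(nm).$$

Take $w=0.99$. Under any larger restriction, some data leave a sharp interval of width above $0.99$. On these data the restriction improves neither of the unrestricted sharp bounds by as much as $0.01$.

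### 3.2 A restriction that nearly attains the limit

If $W_{\mathrm{PNS}}(S)=0$, the $nm$ experimental probabilities determine every law on $S$, so $|S|\le nm$. Allowing an arbitrarily small fixed width raises this polynomial count almost to the limit of Theorem 3.

**Theorem 4** (Near-optimal restrictions). *For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ such that, for all sufficiently large $n$, some $S\subseteq[n]^n$ satisfies*

$$\log|S|\ge c_\varepsilon\frac{\log^3n}{(\log\log n)^8},\qquad W_{\mathrm{PNS}}(S)\le\varepsilon,$$

*and $W_{\mathcal F}(S)\le(1+\varepsilon)/2$ for each of the other three families.*

For $m=n$, Theorems 3 and 4 give

$$\max\{|S|:W_{\mathcal F}(S)\le w\}=2^{(\log n)^{3+o(1)}}.$$

This holds for fixed $0<w<1$ in the case of PNS, and for fixed $1/2<w<1$ in the other three cases. The construction is algebraic and is not proposed as a plausible scientific assumption.

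### 3.3 Probability of necessity and girth

**Definition 5** (Girth). A *cell* is a pair $(j,i)\in[n]\times[m]$. The bipartite graph $G(S)$ joins each type $r\in S$ to its $n$ cells $(j,r_j)$. The *girth* of $S$ is the least number of types on a cycle of $G(S)$, and is $\infty$ if there is no cycle.

For example, the girth is 2 exactly when two distinct types agree under at least two treatments. Kaido and Ponomarev [2025] use a related graph on the cells to derive testable implications.

**Theorem 6** (Width and girth). *Let $n\ge3$, and let $S\subseteq[m]^n$ have girth $g$.*

*(a) If $g=\infty$, then all four families are identified under $S$.*

*(b) If $g<\infty$, then*

$$\frac1g\le W_{\mathrm{PN}}(S)\le\frac1{g-1}.$$

*The left inequality is an equality when $g$ is odd. The right inequality is strict when $n\ge4$, so in that case $g=\lceil1/W_{\mathrm{PN}}(S)\rceil$.*

*(c) If $g<\infty$, then for some data and some PN query the closed-form bounds are $[0,1/g]$, and models obeying $S$ attain both endpoints.*

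*(d) If $g<\infty$ and $\mu$ is any law with support $S$, then two models with $R\sim\mu$ and the same data give the values $0$ and $1$ to some $P({y_i}_{x_j}\mid x_p,y_q)$.*

Part (d) applies to every assumption on the law of the potential outcomes, including complete knowledge of that law. The lower bound in (b) uses the alternating cycles familiar from transportation polytopes [Klee and Witzgall, 1968]. The upper bound needs a different argument, because models with the same data can have different laws of $R$.

### 3.4 Widths below one half

**Theorem 7** (Largest restrictions for PN). *Let $m=n\ge4$. The largest size of a restriction $S$ is:*

*(a) at most $n^2$ subject to $W_{\mathrm{PN}}(S)<1/2$, with equality when $n$ is a prime power;*

*(b) exactly $2n$ subject to $W_{\mathrm{PN}}(S)<1/3$;*

*(c) between $n+\Omega(n^{1/(\ell-1)})$ and $n+O(n^{1/\lfloor\ell/2\rfloor})$ subject to $W_{\mathrm{PN}}(S)<1/\ell$, for each fixed integer $\ell\ge4$ as $n\to\infty$;*

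*(d) exactly $n+1$ subject to $W_{\mathrm{PN}}(S)=0$.*

One half is therefore a threshold for PN. Every fixed width above it permits superpolynomially many types, and every width below it permits at most $n^2$.

## 4 Examples

### 4.1 Dose Response in Medicine

A drug has three doses, and the outcome is poor ($y_1$), moderate ($y_2$) or good ($y_3$). Suppose only three of the 27 types are considered possible:

$$r^1=(1,1,2),\qquad r^2=(1,2,3),\qquad r^3=(2,2,2).$$

All three are monotone in the dose. Table 1 gives the data, which we treat as exact proportions.

| | Trial, dose 1 | Trial, dose 2 | Trial, dose 3 | Chose dose 1 | Chose dose 2 | Chose dose 3 |
|---|---|---|---|---|---|---|
| poor | 200 | 100 | 0 | 300 | 0 | 0 |
| moderate | 100 | 200 | 200 | 0 | 300 | 300 |
| good | 0 | 0 | 100 | 0 | 0 | 0 |

*Table 1: Experimental and observational data.*

The trial shows that each type has probability $1/3$, so every PNS is identified. Now a patient who chose dose 1 and did poorly asks whether dose 3 would have given a good outcome. With no restriction, (1) yields

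$$0\le P({y_3}_{x_3},x_1,y_1)\le1/3.$$

The value is $0$ if $r^1,r^2,r^3$ choose doses $1,2,3$, and $1/3$ if they choose doses $3,1,2$. Both choices reproduce the table. Excluding 24 types has therefore changed neither bound, and the conditional probability can be anything in $[0,1]$. The girth is 3, so by Theorem 6 no data give a PN interval wider than $1/3$.

### 4.2 Monotonicity Assumptions

Let $m=n\ge3$. Monotone treatment response, $R_1\le\dots\le R_n$, keeps $\binom{2n-1}{n}$ types. By Theorem 3, its worst-case width tends to one for all four families.

The MITE condition of Hashimoto et al. [2026] requires $0\le R_{j'}-R_j\le1$ for all $j<j'$. They prove that it identifies the law of $R$, so $W_{\mathrm{PNS}}=0$. It allows both $(1,\dots,1,1)$ and $(1,\dots,1,2)$, so its girth is 2. Theorem 6 and Lemma 9 below give $W_{\mathrm{PN}}=1/2$ exactly.

To identify PN, one can keep only the types $r^0,\dots,r^n$ defined by

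$$r^i_j=\begin{cases}i,&j\le i,\\ i+1,&j>i.\end{cases}\tag{2}$$

For $n=2$ this is ordinary monotonicity. The proof of Theorem 7(d) shows that no identifying restriction is larger.

## 5 Conclusion

We measured how many response types can be kept while guaranteeing narrower intervals for multi-valued PoCs. With $n$ treatments and $n$ outcomes, any fixed width below one leaves at most quasi-polynomially many, and the exponent 3 is optimal in the ranges stated above. For PN, a width below one half leaves at most $n^2$.

These are worst-case results. A restriction can still help greatly on particular data, and assumptions about treatment selection lie outside our framework. The factor $(\log\log n)^8$ between Theorems 3 and 4 remains open. So does the largest size at width exactly $1/2$ for PN, and at widths in $(0,1/2]$ for PSub and PRep.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.
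- B. Bollobás. *Extremal Graph Theory*. Academic Press, 1978.
- N. Hashimoto, Y. Kawakami and J. Tian. Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762, 2026.
- H. Kaido and K. Ponomarev. Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851, 2025.
- V. Klee and C. Witzgall. Facets and vertices of transportation polytopes. In *Mathematics of the Decision Sciences*, Part 1, 1968.
- B. Koch and K. Imai. A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900, 2026.
- A. Li and J. Pearl. Probabilities of causation with nonbinary treatment and effect. *AAAI*, 2024.
- C. F. Manski. Monotone treatment response. *Econometrica*, 65, 1997.
- B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.
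- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.
- J. Pearl. Probabilities of causation: three counterfactual interpretations and their identification. *Synthese*, 121, 1999.
- A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67, 2003.
- A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.
- X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.
- X. Shu, S. Wang and A. Li. Identification of probabilities of causation: from recursive to closed-form bounds. arXiv:2505.15274, 2025.
- J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28, 2000.
- C. Zhang, Z. Geng, W. Li and P. Ding. Identifying and bounding the probability of necessity for causes of effects with ordinal outcomes. arXiv:2411.01234, 2024.

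## A Supplemental Material

### A.1 Tools

We use three published results.

**Approximate degree** [Nisan and Szegedy, 1994]. Fix $0<\theta<1/2$. The least degree of a real polynomial that is within $\theta$ of the AND function at every point of $\{0,1\}^t$ is $\Theta_\theta(\sqrt t)$.

**Natarajan's lemma** [Natarajan, 1989]. Say that $S\subseteq[m]^n$ *shatters* $J\subseteq[n]$ if there are values $i_j(0)\ne i_j(1)$, $j\in J$, such that for each $\xi\in\{0,1\}^J$ some $r^\xi\in S$ has $r^\xi_j=i_j(\xi_j)$ for all $j\in J$. If every shattered set has size at most $\Delta$, then $|S|\le(nm^2)^\Delta$.

**Graphs without short cycles** [Bollobás, 1978]. A graph on $N$ vertices with no cycle of length at most $2h$ has at most $N^{1+1/h}+N$ edges. For fixed $\ell\ge4$, there are graphs on $N$ vertices with $\Omega(N^{1+1/(\ell-1)})$ edges and no cycle of length at most $\ell$.

Let $L(S)$ be the space of real functions on $S$ of the form $r\mapsto\sum_j\varphi_j(r_j)$. It contains the constants and has dimension at most $nm$.

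**Lemma 8.** *For a conjunction $B$, the maximum of $|\mu(B)-\mu'(B)|$ over laws $\mu,\mu'$ on $S$ with equal one-dimensional marginals is*

$$2\min_{\varphi\in L(S)}\|\mathbf 1_B-\varphi\|_\infty.$$

*Proof.* By linear programming duality, the minimum equals the maximum of $\nu(B)$ over signed measures $\nu$ on $S$ with $\nu\perp L(S)$ and $\|\nu\|_1\le1$. Every $(\mu-\mu')/2$ is such a measure. Conversely, for such a $\nu$, the measures $2\nu^+$ and $2\nu^-$ have equal marginals and equal mass at most one. Adding the same nonnegative measure to both gives laws with $(\mu-\mu')/2=\nu$. ∎

**Lemma 9.** *For every $S$ and each family, $W_{\mathcal F}(S)\le(1+W_{\mathrm{PNS}}(S))/2$.*

*Proof.* Write the query as $B\cap C$, where the factual event $C$ has the same probability $\rho$ in both models. Let $\delta=P(B\cap C)-P'(B\cap C)$. Then $\delta\le\rho$, and

$$\delta\le P(B)-P'(B)+P'(B\setminus C)\le W_{\mathrm{PNS}}(S)+1-\rho.$$

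Average the two inequalities. ∎

### A.2 A limit on the number of response types

*Proof of Theorem 3.* Suppose $S$ shatters $2t$ treatments, with $t\ge2$. By Natarajan's lemma, it suffices to show that $t=O_w(\log^2(nm))$.

Group these treatments into $t$ pairs. Let $V$ range over the $2^t$ sets containing one treatment from each pair. For $u\in\{0,1\}^t$, let $B_{V,u}$ be the conjunction on $V$ that holds for $r^\xi$ exactly when $\xi_V=u$.

**Step 1: a matrix of low rank.** Let $\mu,\mu'$ be laws on $S$ with equal marginals. Setting $X\equiv x_p$ turns them into models with the same data. In each family, a suitable $p$ makes $B_{V,u}$ almost surely equal to a query:

- For PNS and PSub, take $p\notin V$.
- For PRep, take $p\in V$, and let $y_q$ be the outcome that $B_{V,u}$ requires under $x_p$.
- For PN, do the same and replace that statement of $B_{V,u}$ by $(x_p,y_q)$.

Hence $|\mu(B_{V,u})-\mu'(B_{V,u})|\le w$. By Lemma 8, some $\varphi_{V,u}\in L(S)$ is within $w/2$ of the indicator of $B_{V,u}$. The $4^t\times4^t$ matrix

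$$M[\xi,(V,u)]=\varphi_{V,u}(r^\xi)$$

has rank at most $nm$ and entries of absolute value at most $3/2$. The trace norm is at most the square root of the rank times the Frobenius norm, so

$$\|M\|_{\rm tr}\le\tfrac32\,4^t\sqrt{nm}.$$

**Step 2: the rank must be large.** This step is the pattern matrix argument of Sherstov [2011], and the underlying bound for set disjointness is due to Razborov [2003]. We include the calculation.

Put $\theta=(1+w)/4$. Let $D$ be the least degree of a polynomial within $\theta$ of the indicator of $0\in\{0,1\}^t$. This indicator is an AND of negated variables, so $D=\Omega_w(\sqrt t)$. By duality there is $\psi:\{0,1\}^t\to\mathbb R$ with $\|\psi\|_1=1$ and $\psi(0)>\theta$ that is orthogonal to all polynomials of degree below $D$.

Set $\Psi[\xi,(V,u)]=\psi(\xi_V\oplus u)$. For each of the $8^t$ pairs $(\xi,V)$,

$$\sum_u\Psi[\xi,(V,u)]\,M[\xi,(V,u)]\ge\psi(0)-w/2\ge(1-w)/4.$$

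Let $\Psi_V$ be the block of columns belonging to $V$, so that $\Psi\Psi^\top=\sum_V\Psi_V\Psi_V^\top$. Consider a character $\chi_J(\xi)=(-1)^{\sum_{j\in J}\xi_j}$. If $J\not\subseteq V$, then $\Psi_V^\top\chi_J=0$. If $J\subseteq V$, identify $J$ with the pairs it meets. Then

$$\Psi_V\Psi_V^\top\chi_J=2^t\Big(\sum_u\psi(u)\chi_J(u)\Big)^2\chi_J.$$

The sum in parentheses has absolute value at most one and vanishes when $|J|<D$. At most $2^{t-|J|}$ sets $V$ contain $J$. The characters form a basis, so the operator norm satisfies $\|\Psi\|^2\le4^t2^{-D}$. Therefore

$$8^t\,\frac{1-w}4\le\langle\Psi,M\rangle\le\|\Psi\|\,\|M\|_{\rm tr}\le\tfrac32\,8^t\,2^{-D/2}\sqrt{nm}.$$

Thus $2^D\le36nm/(1-w)^2$, which gives $t=O_w(\log^2(nm))$. ∎

### A.3 A restriction that nearly attains the limit

Types will be polynomials, and a treatment will reveal the restriction of a polynomial to a curve. Reading many values through one curve is a device from probabilistically checkable proofs [Arora et al., 1998]. The difficulty here is that every added treatment creates new queries. We control them by randomizing the curves, so that a long conjunction is either impossible or equivalent to a short one.

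*Proof of Theorem 4.* Let $v$ be a large multiple of 3, and set

$$Q=2^v,\qquad T=Q^{2/3},\qquad\kappa=cQ^{1/3},\qquad\lambda=5v\kappa.$$

Here $c=c(\varepsilon)$ is a positive integer such that some real polynomial $\pi$ of degree at most $\kappa$ is within $\varepsilon/4$ of AND on $\{0,1\}^T$. It exists by the approximate degree bound. For large $v$ we have $v\le\sqrt Q$ and $v\lambda/Q\le\varepsilon/4$. Let $\mathbb F$ be the field with $Q$ elements, and fix distinct $\alpha_1,\dots,\alpha_\lambda\in\mathbb F$.

**Step 1: the construction.** There is one treatment for each tuple $\tau=(\tau_1,\dots,\tau_\kappa)$ of points of $\mathbb F^v$. By interpolation, choose a curve $\gamma_\tau:\mathbb F\to\mathbb F^v$, with coordinate polynomials of degree below $\lambda$, such that:

- $\gamma_\tau(\alpha_i)=\tau_i$ for $i\le\kappa$;
- the points $\gamma_\tau(\alpha_i)$ for $i>\kappa$ are uniformly random, independently over all $\tau$ and $i$.

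Each of the $Q^Q$ multilinear polynomials $f$ in $v$ variables over $\mathbb F$ defines a type. Its outcome under $\tau$ is the univariate polynomial $f\circ\gamma_\tau$, which has degree below $v\lambda$. Let $S$ be the set of these types. There are $n_0=Q^{v\kappa}$ treatments and $m_0=Q^{v\lambda}\ge n_0$ outcome values.

**Step 2: any $T$ treatments determine the type.** By the Schwartz–Zippel lemma, a nonzero multilinear polynomial vanishes at a uniform point with probability at most $v/Q\le Q^{-1/2}$. Any $T$ distinct treatments supply at least $4v\kappa T$ independent uniform points. So the probability that some nonzero $f$ vanishes on the curves of some $T$ treatments is at most

$$Q^Q\cdot Q^{v\kappa T}\cdot Q^{-2v\kappa T}=Q^{Q(1-cv)}<1.$$

Fix curves for which this does not happen. Taking differences shows that the outcomes under any $T$ treatments determine $f$. In particular, $|S|=Q^Q$.

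**Step 3: every conjunction is close to $L(S)$.** Let $B$ be a conjunction. If no type satisfies it, its indicator is $0\in L(S)$. Otherwise, by Step 2, it is equivalent on $S$ to at most $T$ of its statements. Repeating statements if necessary, write them as

$$f\circ\gamma_{\tau^{(i)}}=\eta_i,\qquad i=1,\dots,T.$$

For $\alpha\in\mathbb F$, let $\xi^\alpha_i(f)$ be the indicator of $f(\gamma_{\tau^{(i)}}(\alpha))=\eta_i(\alpha)$. Define

$$\varphi(f)=\frac1Q\sum_{\alpha\in\mathbb F}\pi\big(\xi_1^\alpha(f),\dots,\xi_T^\alpha(f)\big).$$

If $f$ satisfies $B$, all these indicators equal one. If $f$ violates statement $i$, then $\xi_i^\alpha(f)=1$ for fewer than $v\lambda$ values of $\alpha$. Hence

$$\|\varphi-\mathbf 1_B\|_\infty\le\varepsilon/4+v\lambda/Q\le\varepsilon/2.$$

For fixed $\alpha$, each monomial of $\pi$ depends on $f$ only through its values at $\kappa$ or fewer fixed points. These points occur in some tuple $\tau$, and $f(\tau_i)=(f\circ\gamma_\tau)(\alpha_i)$. The monomial is therefore a function of the outcome under the single treatment $\tau$. Thus $\varphi\in L(S)$.

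Lemma 8 now gives $W_{\mathrm{PNS}}(S)\le\varepsilon$.

**Step 4: the size.** Given large $n$, take the largest multiple $v$ of 3 with $m_0\le n$. Add unused outcomes, and treatments with a constant outcome, until there are $n$ of each. This leaves $W_{\mathrm{PNS}}$ unchanged, and Lemma 9 then bounds the other three widths.

Since $\log m_0=5cv^32^{v/3}$, maximality gives $v^32^{v/3}=\Theta_\varepsilon(\log n)$ and $v=\Theta(\log\log n)$. Finally,

$$\log|S|=v2^v=\Theta_\varepsilon\big(\log^3n\,/\,v^8\big).\qquad∎$$

### A.4 Probability of necessity and girth

*Proof of Theorem 6.* Identify the edge of $G(S)$ between $r$ and $(j,r_j)$ with the event $\{R=r,X=x_j\}$. A model obeying $S$ is then a law on the edges. The probability $P(x_j,y_i)$ is the mass of the edges at the cell $(j,i)$, and $P({y_i}_{x_j})$ is the mass of the types adjacent to that cell.

**Lower bound and parts (c), (d).** Take a cycle $r^1,c_1,r^2,c_2,\dots,r^g,c_g$, and put $r^{g+1}=r^1$. Let $P$ be uniform on the edges $(r^s,c_s)$, and let $P'$ be uniform on the edges $(r^{s+1},c_s)$. They give equal mass to each type and to each cell, so they have the same data.

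Write $c_1=(p,q)$. Choose $j$ with $r^1_j\ne r^2_j$, so that $j\ne p$, and put $i=r^1_j$. The event $\{{y_i}_{x_j},x_p,y_q\}$ has probability $1/g$ under $P$ and $0$ under $P'$. The closed-form interval contains both values and lies within $[0,P(x_p,y_q)]=[0,1/g]$. This proves the lower bound and (c).

For (d), give the same edges mass $\min_s\mu(r^s)$ instead of $1/g$. In both models, assign all remaining mass of $\mu$ to one treatment other than $x_p$. Conditional on $(x_p,y_q)$, the type is $r^1$ in the first model and $r^2$ in the second.

**Upper bound for $g=2$.** If a PN event has probability one, so do each of its counterfactual statements and its factual part. The same then holds in every model with the same data. The maximum defining $W_{\mathrm{PN}}$ is attained by compactness, so $W_{\mathrm{PN}}(S)<1$.

**Upper bound for $3\le g\le\infty$.** Two distinct types now share at most one cell. A PN event specifies the treatment and at least two cells, so it is empty or a single edge $e_0=(r_0,c_0)$.

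Let $P,P'$ have the same data. Put $a=P-P'$ and $b(r)=\sum_ca(r,c)$. The observational and experimental data give, for every cell $c$,

$$\sum_{r\sim c}a(r,c)=0,\qquad\sum_{r\sim c}b(r)=0.\tag{3}$$

*Step 1: propagation along walks.* Consider non-backtracking walks from $r_0$. For $\ell\ge1$, let $E_\ell$ be the multiset of last edges of the walks of length $\ell$ that do not begin with $e_0$. For $\ell\ge0$, let $E'_\ell$ be the multiset of last edges of the walks of length $\ell+1$ that begin with $e_0$.

For a multiset $H$ of edges, define

$$\beta(H)=\frac1n\sum_{(r,c)\in H}b(r),\qquad z(H)=a(H)-\beta(H).$$

Put $d=n-1\ge2$. Continuing walks through a cell in all possible ways changes $(z,\beta)$ to $(-z,-\beta)$, by (3). Continuing through a type $r$ replaces an edge $e$ by the $d$ other edges at $r$, whose $a$-values sum to $b(r)-a(e)$. This changes $(z,\beta)$ to $(-z,d\beta)$.

From now on let $(z,\beta)$ denote the values for $\{e_0\}$, and put $t_i=z+(-d)^i\beta$. Thus $t_0=a(e_0)$. The multiset $E_1$ arises from $\{e_0\}$ through a type, $E'_1$ arises through a cell, and the two kinds of step then alternate. Whenever the multisets are defined,

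$$a(E_{2i})=a(E'_{2i})=t_i,\qquad a(E_{2i-1})=a(E'_{2i+1})=-t_i.\tag{4}$$

*Step 2: the edges are distinct.* Let $\gamma\le g$ be an integer. Suppose two distinct non-backtracking walks from $r_0$, of length at most $\gamma$, end in the same edge. Remove that last edge from both walks if they traverse it in the same direction, and from one of them otherwise. This leaves two distinct non-backtracking walks with the same endpoints and total length below $2\gamma$. Their union contains a cycle of length below $2g$, which is impossible.

So no edge is repeated in $E_1,\dots,E_\gamma,E'_0,\dots,E'_{\gamma-1}$ taken together. Every union $H$ of these sets is therefore an event and satisfies $|a(H)|\le1$.

*Step 3: eliminating $\beta$.* Let $h\ge1$ with $2h+1\le g$, and take $\gamma=2h+1$. Apply Step 2 and (4) to the sets of even index, and separately to those of odd index:

$$t_0+2\sum_{i=1}^ht_i\le1,\qquad\sum_{i=0}^{h-1}t_i+\sum_{i=1}^{h+1}t_i\le1.$$

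Let $\sigma_h=\sum_{i=1}^h\big((-d)^i-1\big)$, with $\sigma_0=0$. Since $t_i=t_0+((-d)^i-1)\beta$, these inequalities read

$$(2h+1)t_0+2\sigma_h\beta\le1,\qquad(2h+1)t_0+(\sigma_{h-1}+\sigma_{h+1})\beta\le1.\tag{5}$$

We have $\sigma_1<0$ and $\sigma_{h+2}-\sigma_h=(-1)^hd^{h+1}(d-1)-2$. Hence $\sigma_h<0$ for odd $h$, and $\sigma_h\ge0$ for even $h$.

One coefficient of $\beta$ in (5) is therefore negative and the other is nonnegative. Whatever the sign of $\beta$, one of the two terms involving it is nonnegative. It follows that

$$t_0\le\frac1{2h+1}.$$

This gives $W_{\mathrm{PN}}(S)\le1/g$ for odd $g$, and $W_{\mathrm{PN}}(S)\le1/(g-1)$ for even $g$. For $g=\infty$ it gives $W_{\mathrm{PN}}(S)=0$. Every edge is a PN event with $k=n-1$, so the whole model is then identified, which proves (a).

*Step 4: strictness.* It remains to consider $n\ge4$ and $g=2h+2$ with $h\ge1$. Now $d\ge3$, so $\sigma_2,\sigma_4,\dots$ are positive, and the two coefficients of $\beta$ in (5) have strictly opposite signs.

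If $t_0=1/(2h+1)$, then (5) forces $\beta=0$, so all $t_i$ equal $t_0$. Step 2 with $\gamma=2h+2$, applied to the sets of even index, then gives $(2h+2)t_0\le1$. This is a contradiction. Since the maximum is attained, $W_{\mathrm{PN}}(S)<1/(g-1)$. ∎

### A.5 Widths below one half

*Proof of Theorem 7.* By Theorem 6, for each integer $\ell\ge2$ we have $W_{\mathrm{PN}}(S)<1/\ell$ if and only if $g>\ell$.

**(a)** If $g>2$, a type is determined by its first two coordinates, so $|S|\le n^2$. When $n$ is a prime power, label treatments and outcomes by the field with $n$ elements. The $n^2$ types $j\mapsto\alpha+\alpha'j$ agree pairwise under at most one treatment.

**(b)** Let $g>3$. The walks of lengths one and three from a type $r$, without backtracking, end in distinct cells. Hence

$$n+(n-1)\sum_{c\sim r}(\deg c-1)\le n^2,$$

which gives $\sum_{c\sim r}\deg c\le2n$. Summing over $r$ and applying the Cauchy–Schwarz inequality,

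$$2n|S|\ge\sum_c(\deg c)^2\ge\frac{(n|S|)^2}{n^2}=|S|^2.$$

For equality, take the $n$ types $j\mapsto\alpha$ and the $n$ types $j\mapsto\alpha+j$ over $\mathbb Z_n$. Types in the same group share no cell, so every cycle has an even number of types. Types in different groups share exactly one cell. Hence $g\ge4$.

**(c)** Let $g>\ell$. Form a graph $H$ on $S$ by placing a spanning star on the neighbors of each cell. Two types share at most one cell, so $H$ is simple and has at least $n|S|-n^2$ edges.

A cycle of length $s$ in $H$ cannot lie in one star. Replace each maximal run of edges from one star by a passage through its cell. This gives a closed non-backtracking walk in $G(S)$ of length at most $2s$, so $s\ge g>\ell$. Therefore

$$n|S|-n^2\le|S|^{1+1/\lfloor\ell/2\rfloor}+|S|.$$

Together with $|S|\le2n$ from (b), this proves the upper bound.

For the lower bound, take a graph on $n$ vertices with $e=\Omega(n^{1+1/(\ell-1)})$ edges and no cycle of length at most $\ell$. Put $u=\lfloor e/(3n)\rfloor$. In a graph on $n$ vertices with $e'$ edges, any maximal matching has at least $e'/(2n)$ edges. We can therefore remove $n$ edge-disjoint matchings $M_1,\dots,M_n$ of size $u$ one after another, since at least $2e/3$ edges always remain.

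Add $u$ isolated vertices and regard the $n+u$ vertices as types. Under treatment $x_j$, give each edge of $M_j$ an outcome shared by its two ends, and give each unmatched vertex an outcome of its own. This uses exactly $n$ outcomes.

Two vertices agree under at most one treatment, so the types are distinct. A cycle through $s$ types in $G(S)$ gives an $s$-cycle in the original graph. Hence $g>\ell$ and $|S|=n+u$.

**(d)** By Theorem 6, $W_{\mathrm{PN}}(S)=0$ if and only if $G(S)$ is a forest. Counting edges and vertices then gives $n|S|\le|S|+n^2-1$, so $|S|\le n+1$.

For the $n+1$ types in (2), the only cells of degree greater than one are the cells $(j,j)$. Each is adjacent to exactly $r^{j-1}$ and $r^j$. So $G(S)$ is a path with leaves attached, and the bound is attained. ∎
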